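# Distance Encoding in Every Weisfeiler–Lehman Class: One Marked Node Separates Almost All Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing graph neural networks cannot separate graphs that lie in the same class of the 1-Weisfeiler–Lehman (1-WL) test. Distance Encoding (DE) was introduced to remove this limitation, with a guarantee for sparse random regular graphs. Here we prove a guarantee for every 1-WL class, with no assumption on the degrees or on the number and sizes of the color classes. Whenever a class contains many non-isomorphic graphs, DE with one marked node separates any given member from almost all the others. Its failure probability is exponentially small in the number of marks needed to solve the class in the worst case. Consequently, the probability that $p$ marks fail on a random pair from the least favorable class is $e^{-\Theta(p)}$, whatever the size of the graphs. The WL hierarchy has the same rate. We also prove a limitation: in some classes, almost every graph has a non-isomorphic companion that can be recognized only with linearly many marks.

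## 1 Introduction

The expressive power of message-passing graph neural networks (GNNs) is bounded by the 1-WL test [2, 3]. For a uniformly random graph this bound is harmless, because 1-WL identifies almost all graphs [4]. In the worst case it cannot be repaired cheaply, because some pairs require a WL test of linear order [5]. Neither fact says how well a stronger model does on typical graphs *among those that 1-WL confuses*.

Li, Wang, Wang and Leskovec [1] studied this question for Distance Encoding, which gives each node its distances to a few marked nodes. They proved that one mark separates two random $r$-regular graphs with probability $1-o(1)$ when $3\le r<(2\log n)^{1/2}$. They left open what happens in the irregular classes of 1-WL [1, Appendix D], and how the failure probability depends on the number $p$ of marks [1, Section 6].

General classes can be very unlike regular graphs. They may have unboundedly many color classes of very different sizes, joined by sparse and dense pieces. They also contain all the hard instances of [5].

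Here we let an adversary choose the class and one graph $G$ in it, and we draw $H$ uniformly from the class. We obtain three results for entire-graph representations.

- **One mark suffices in every large class.** If the class has many isomorphism types, one mark separates $G$ from $H$ with probability close to one. If the class needs $\rho\ge2$ marks in the worst case, one mark fails with probability at most $e^{-c\rho}$.
- **Separation cannot be upgraded to identification.** There are classes of maximum degree at most four in which almost every graph has linear WL dimension.
- **The failure rate of $p$ ordered marks is $e^{-\Theta(p)}$** in the least favorable class. The same holds for the $p$-WL test, $p\ge2$.

## 2 Preliminaries

Graphs are finite and simple, and may have discrete node attributes. Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

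### 2.1 Classes of the 1-WL Test

A partition of the nodes is *equitable* if attributes are constant on each part and every node of part $i$ has the same number $d_{ij}$ of neighbors in part $j$. Its *parameters* are the sizes and attributes of the parts and the numbers $d_{ij}$. The 1-WL test fails to distinguish two graphs exactly when they have equitable partitions with the same parameters [6].

**Definition 2.1.** The *class* $\mathcal C(G)$ consists of all graphs on the node set of $G$ that 1-WL does not distinguish from $G$. The *cells* of $G$ are its stable 1-WL color classes. A *block* is the regular graph inside a cell, or the biregular graph between two cells.

Replacing a block by another with the same degrees does not change the class [7, Lemma 6]. Thus, up to isomorphism, a uniform member of $\mathcal C(G)$ is obtained by keeping the cells and resampling all blocks independently and uniformly.

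### 2.2 DE-GNN and Weisfeiler–Lehman Tests

**Definition 2.2.** Given an $n$-node graph and a tuple $T=(t_1,\dots,t_p)$ of nodes, *DE-GNN-$p$* appends to the attribute of each node its shortest-path distances to $t_1,\dots,t_p$. It applies $2n$ injective message-passing layers and represents $T$ by the final states of $t_1,\dots,t_p$. It represents the graph by pooling injectively over $t_p$, then over $t_{p-1}$, and so on. We write $G\equiv_pH$ if the graph representations agree.

For $p=1$ this is the model of [1, Corollary 3.4], run to stabilization. For $p\ge2$ the marks are ordered, as in [9], whereas [1] aggregates over an unordered set.

**Lemma 2.3.** Let $H\in\mathcal C(G)$. Then $(G,T)$ and $(H,T')$ have the same representation if and only if 1-WL does not distinguish them after each marked node is labeled with its positions in the tuple.

In particular, $\equiv_{p+1}$ refines $\equiv_p$. The $(p+1)$-WL test, in the convention of [5], is at least as strong as DE-GNN-$p$.

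**Definition 2.4.** Let $\rho(G)$ be the least $p\ge1$ such that $\equiv_p$ coincides with isomorphism on $\mathcal C(G)$. Let $m(G)$ be the smallest size of a cell with more than one node, or $1$ if there is none.

Every graph in $\mathcal C(G)$ has WL dimension at most $\rho(G)+1$.

## 3 The Power of Distance Encoding in an Arbitrary Class

### 3.1 The Expressive Power of DE-GNN-1

If $\rho(G)=1$, one mark makes no errors on the class. Our main theorem covers all other classes.

**Theorem 3.1.** There is an absolute constant $c>0$ with the following property. If $\rho(G)\ge2$ and $H$ is uniform in $\mathcal C(G)$, then
$$\mathbb P(H\equiv_1G)\le\exp\big(-c\max\{\rho(G),m(G)\}\big).$$

So a single hard pair in a class forces almost all of its pairs to be easy. A class can also be large while $\rho$ and $m$ are both small. The next theorem includes that case.

**Theorem 3.2.** For every $\varepsilon>0$ there is $N_0$ with the following property. If $\mathcal C(G)$ contains at least $N_0$ isomorphism types and $H$ is uniform in $\mathcal C(G)$, then $\mathbb P(H\equiv_1G)\le\varepsilon$.

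**Remark 3.1.** The hypothesis is necessary: in a class with $N$ types, two independent members are isomorphic with probability at least $1/N$. Hence, along any sequence of classes, *DE-GNN-1 separates almost all pairs if and only if an exact isomorphism test does*.

For regular graphs the proof gives the following strengthening of the degree range and the probability in [1, Corollary 3.4].

**Corollary 3.3.** Let $3\le r\le n-4$. DE-GNN-1 separates any given $r$-regular graph on $n$ nodes from all but an $e^{-cn}$ fraction of the $r$-regular graphs on those nodes.

### 3.2 The Limitation of DE-GNN

One might hope that almost every member of a class is separated from *all* non-isomorphic graphs. This can fail even with linearly many marks.

**Theorem 3.4.** For every large $N$ there is a class on $\Theta(N)$ nodes, with at most $3N$ cells, all of size at most four, and with maximum degree at most four, that has the following property. A $1-o(1)$ fraction of its members $G$ admit a graph $G'\not\cong G$ that the $\lfloor cN\rfloor$-WL test does not distinguish from $G$.

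### 3.3 DE-GNN-$p$: The Failure Rate as a Function of $p$

Let $\mathrm{err}(p)$ be the supremum, over all classes of all sizes, of the probability that two independent uniform members are non-isomorphic but equivalent under $\equiv_p$.

**Corollary 3.5.** For all $p\ge1$,
$$e^{-Cp}\le\mathrm{err}(p)\le e^{-cp}.$$
For every fixed $G$ and uniform $H\in\mathcal C(G)$, the probability that $H\equiv_pG$ and $H\not\cong G$ is at most $e^{-c\max\{p,m(G)\}}$. The same statements hold for the $p$-WL test when $p\ge2$.

*Proof.* If $p\ge\rho(G)$, no error occurs. Otherwise Theorem 3.1 applies, since $\equiv_p$ refines $\equiv_1$. For the lower bound, take Theorem 3.4 with $N=Cp$. That class has $O(p)$ nonempty blocks of bounded size, so each of its isomorphism types has probability $e^{-O(p)}$. The comparison after Lemma 2.3 transfers both bounds between the two hierarchies. ∎

For example, the $m$-fold lifts of any base graph form a class when each node is labeled by its base node. On two random lifts, DE-GNN-1 errs with probability at most $e^{-cm}$, uniformly in the base graph.

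## 4 Related Work

The closest probabilistic results concern regular graphs. Bollobás [10] distinguished their nodes by distance statistics. Kučera [11] and Mossel and Sun [12] obtained further identification results. Isaev, Makai, McKay, Prałat, Tan and Zhukovskii [13] recently proved that, for $d_0\le d\le n/2$, with high probability refinement makes every nontrivial coloring of a random $d$-regular graph discrete in few rounds. For that family their conclusion is identification, which our theorems do not imply and which Theorem 3.4 rules out in general. Our division of the dense case by the size of the largest part parallels their stages. Anastos, Kwan and Moore [14] study a different combination of worst and average case, in which random edges are added to an arbitrary graph. That perturbation leaves the 1-WL class.

Arvind, Köbler, Rattan and Verbitsky [7] and Kiefer, Schweitzer and Selman [8] characterized the classes with a single isomorphism type. Our decomposition builds on their analysis of cells and blocks. The worst-case power of marked-node models is studied in [9, 15, 16], and the worst-case diversity of WL classes in [17].

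Several tools come from elsewhere. The entropy count in Appendix C.3 is of the star-versus-edge kind used by Backhausz and Szegedy [18]. Resampling two rows or columns at a time comes from the sampling of matrices with fixed margins [19]. Theorem 3.4 uses the parity construction of [5], its random versions [20], and the expansion argument of [21]. Its new feature is that the *uniform* distribution on a class is already hard.

## 5 Conclusion and Discussion

The success of DE on random regular graphs reflects a general fact: one marked node separates almost all pairs in every 1-WL class where this is possible at all. Our results concern expressive power, with exact injective layers and unoptimized constants. Two questions remain. We run message passing to stabilization, so it would be useful to know when logarithmic depth gives the same bounds. We also do not know whether Corollary 3.5 holds for unordered sets of at most $p$ marks.

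## References

[1] P. Li, Y. Wang, H. Wang, J. Leskovec. Distance encoding: Design provably more powerful neural networks for graph representation learning. *NeurIPS*, 2020.

[2] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[3] C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.

[4] L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.

[5] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[6] M. Ramana, E. Scheinerman, D. Ullman. Fractional isomorphism of graphs. *Discrete Math.*, 1994.

[7] V. Arvind, J. Köbler, G. Rattan, O. Verbitsky. Graph isomorphism, color refinement, and compactness. arXiv:1502.01255.

[8] S. Kiefer, P. Schweitzer, E. Selman. Graphs identified by logics with counting. *MFCS*, 2015.

[9] C. Qian et al. Ordered subgraph aggregation networks. *NeurIPS*, 2022.

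[10] B. Bollobás. Distinguishing vertices of random graphs. *Ann. Discrete Math.*, 1982.

[11] L. Kučera. Canonical labeling of regular graphs in linear average time. *FOCS*, 1987.

[12] E. Mossel, N. Sun. Shotgun assembly of random regular graphs. Preprint, 2015.

[13] M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan, M. Zhukovskii. Canonical labelling of random regular graphs. arXiv:2602.17567.

[14] M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095.

[15] B. Zhang, G. Feng, Y. Du, D. He, L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. *ICML*, 2023.

[16] G. Rattan, T. Seppelt. Weisfeiler–Leman and graph spectra. *SODA*, 2023.

[17] O. Pikhurko, O. Verbitsky. Edit distance and domination within Weisfeiler-Leman classes. arXiv:2612.11574.

[18] Á. Backhausz, B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Struct. Algorithms*, 2018.

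[19] N. Verhelst. An efficient MCMC algorithm to sample binary matrices with fixed marginals. *Psychometrika*, 2008.

[20] A. Dawar, K. Khan. Constructing hard examples for graph isomorphism. *J. Graph Algorithms Appl.*, 2019.

[21] E. Ben-Sasson, A. Wigderson. Short proofs are narrow: resolution made simple. *J. ACM*, 2001.

[22] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

[23] B. McKay. Asymptotics for 0-1 matrices with prescribed line sums. *Enumeration and Design*, 1984.

[24] B. McKay. Asymptotics for symmetric 0-1 matrices with prescribed row sums. *Ars Combin.*, 1985.

[25] A. Liebenau, N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. arXiv:1702.08373.

[26] L. Hella. Logical hierarchies in PTIME. *Inf. Comput.*, 1996.

# Appendix

## A Proof of Lemma 2.3

The distances from a node to the marks are determined by its marked 1-WL color, and distance zero identifies a mark. So after $2n$ layers, two nodes have the same state exactly when they have the same stable color in the disjoint union of the marked graphs. This gives one direction.

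Conversely, suppose corresponding marks have equal colors. Then the same colors occur in the marked components of both graphs. Their multiplicities agree, as one sees by starting at the singleton marks and using $|V_i|d_{ij}=|V_j|d_{ji}$ for color classes $V_i,V_j$. The remaining nodes are colored as by unmarked 1-WL. Their multiplicities agree by subtraction, since $H\in\mathcal C(G)$. ∎

## B Proof for the Power of DE: Theorems 3.1 and 3.2

**Outline.** We rewrite the class as a diagram of random maps (Step 1). We remove pieces called gadgets, each of which has a size (Step 2). If their total size is $\kappa$, then $O(\kappa)+1$ marks solve the class in the worst case (Step 3). On the other hand, the gadgets make the failure probability of one mark at most $e^{-c\kappa}$ (Step 4). Step 5 proves Theorem 3.2.

### Step 1: The diagram

Complement each block of density greater than $1/2$, and discard the empty blocks. Every cell that meets a remaining block has at least two nodes. A remaining block is of one of four kinds:

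1. a *thick* block, which is regular of degree at least 3, or biregular with degrees $a\ge2$ and $b\ge\max\{a,3\}$;
2. a perfect matching between two cells;
3. a $k$-to-1 map from one cell onto another, with $k\ge2$;
4. a 1-regular graph, a 2-regular graph, or a $(2,2)$-biregular graph.

In the graph on the cells formed by blocks of kind 2, choose a spanning forest. Condition on its matchings and identify cells along them. We call the resulting sets *real sorts*. Each other matching becomes a permutation of a sort, called a *loop*. A block of kind 3 is an *arrow* of width $k$ from its tail to its head. It is *narrow* if $k=2$ and *wide* otherwise.

We encode blocks of kind 4 by narrow arrows and new, randomly labeled, *virtual* sorts.

- A 1-regular graph is an arrow from its nodes to its edges.
- A $(2,2)$-biregular graph is a pair of arrows from its edges to its two sides.
- A 2-regular graph is a pair of arrows from its half-edges to its nodes and to its edges.

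The shape of this diagram depends only on the class. Thick blocks, loops and arrows are independent and uniform, with one exception. The two arrows at a virtual tail are conditioned on encoding a simple graph, an event of probability at least $c$ [22].

Equitable partitions are defined for any piece of this structure: every sort is partitioned, and a map must send each part onto a part with constant fiber size. The *view* from an element $t$ is the list of parameters of the coarsest equitable partition having $\{t\}$ as a distinguished part. The *signature* of a piece is the set of views from its real elements.

Suppose $(G,t)$ and $(H,t')$ have the same representation. By Lemma 2.3 they have equitable partitions with the same parameters, refining the cells. These survive complementation, descend to the real sorts, extend to the virtual sorts, and restrict to any piece. Therefore
$$H\equiv_1G\ \Longrightarrow\ \text{every piece has the same signature in $H$ as in $G$.}\tag{1}$$

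### Step 2: The gadgets

In a diagram of loops and narrow arrows, give a sort $X$ the weight
$$w(X)=\tfrac12\,\mathrm{out}(X)+\mathrm{in}(X)+\mathrm{loops}(X),$$
where out and in count arrows. Call $X$ *heavy* if $w(X)>1$. Heavy sorts are real.

A *thin diagram* is a connected diagram with at most four loops and narrow arrows in total, in which every weight is at least 1 and some sort is heavy. The sizes of its sorts differ by a factor of at most 16. It is a union of whole blocks, since a virtual tail must keep both of its arrows.

A *base* is a loop, or two narrow arrows with a common tail, together with the sorts involved. Its *cycles* are those of the permutation, or those of the 2-regular bipartite multigraph that the arrows define between disjoint copies of their heads.

We delete blocks in four rounds.

**Round 1.** Each thick block is a gadget, whose size is that of its smaller cell. Delete it.

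**Round 2.** At each sort with outgoing arrows, keep one arrow $f'$ of least width. Each other wide arrow $f$ from that sort forms a gadget with $f'$. Its size is the size of the head of $f$. Delete $f$.

**Round 3.** Take a maximal family of thin subdiagrams that share no arrow or loop. Each is a gadget, whose size is that of a chosen heavy sort. Delete their arrows and loops.

By maximality, the surviving bases have three properties:

- the two arrows of a base have different heads;
- no further loop or narrow arrow starts at a sort of a base;
- different bases share no sort.

Indeed, any violation would exhibit a thin diagram. By Round 2, a surviving wide arrow is the only arrow at its tail. Hence at most two wide arrows leave a base.

**Round 4.** For each surviving base from which a wide arrow leaves, choose such an arrow with the largest head. The base and this arrow form a gadget, whose size is that of the head. Delete all wide arrows leaving the base.

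Within each round, the signatures of the gadgets are independent. In Rounds 1, 3 and 4 the gadgets use disjoint blocks. In Round 2 we condition on the kept arrows. Fixing a kept arrow amounts to relabeling its tail, so it does not change the law of a signature.

Appendix C proves the following bound.

**Proposition B.1.** For a gadget of size $y$, every signature has probability at most $e^{-cy}$. Moreover, the largest probability of a signature tends to zero, uniformly, as the total number of elements of the gadget tends to infinity.

### Step 3: Few marks solve the class

Let $\kappa$ be the total size of all gadgets. We claim that
$$\rho(G)\le64\kappa+1.\tag{2}$$

After Round 4, a sort outside the bases has no loop and at most one outgoing arrow, which leads to a smaller sort. No arrow leaves a base, and each base is a disjoint union of cycles. So the graph of surviving maps has at most one cycle in each component. Passing to the diagram only contracted a forest and subdivided edges. Hence, in every member of the class, the graph $F$ formed by the surviving blocks and the identifying matchings also has at most one cycle in each component.

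For each deleted block select its smaller cell, or its only cell. A gadget of size $y$ contributes at most $64y$ nodes. Let $T$ list all selected nodes, and put $p=|T|+1$.

Suppose $G_1\equiv_pG_2$ in the class. Then there are a tuple $T'$ and a bijection $t\mapsto t'$ such that $(G_1,T,t)$ and $(G_2,T',t')$ always have the same representation. Color both graphs by their stable colorings with $T$ and $T'$ marked. By Lemma 2.3, the component of $t$ in $F_1$ and the component of $t'$ in $F_2$ are 1-WL equivalent as colored marked graphs.

Such components are isomorphic. Colored forests are identified by 1-WL [7, Corollary 10]. In a component with a cycle, the cycle node nearest to the mark gets a color of its own, and deleting that node leaves a colored forest.

Counting the nodes in components of each type now gives a color-preserving isomorphism $F_1\to F_2$. Each deleted block has a cell whose nodes all have unique colors, so its edges are determined by the colors. The same map is therefore an isomorphism $G_1\to G_2$. This proves (2).

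### Step 4: Proof of Theorem 3.1 and Corollary 3.3

Some round has total size at least $\kappa/4$. By (1), independence and Proposition B.1,
$$\mathbb P(H\equiv_1G)\le e^{-c\kappa/4}.\tag{3}$$
If $\rho(G)\ge2$, then (2) gives $\kappa\ge\rho(G)/128$. In particular there is a gadget, so $\kappa\ge m(G)$. Theorem 3.1 follows. In Corollary 3.3 the only block is thick, so $\kappa=n$. ∎

### Step 5: Proof of Theorem 3.2

The signature of a base determines its set of cycle lengths. We need two facts about this set.

First, it has at least two possible values, unless the base encodes a 2-regular graph on five nodes, which we call a *pentagon*. To see this, compare a single long cycle with a shortest allowed cycle plus one other cycle. Both exist because, by the density convention, a $(2,2)$-biregular block has at least four nodes on each side and a 2-regular block has at least five nodes.

Second, the largest probability of a value tends to zero as the base grows. The numbers of cycles of each allowed fixed length converge to independent Poisson variables (see [22]; for permutations this is classical). Their means are $1/\ell$ or $1/(2\ell)$, $\ell=3,4,\dots$, apart from finitely many terms, and these series diverge.

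Now suppose $\mathbb P(H\equiv_1G)>\varepsilon$. Below, "bounded" means bounded in terms of $\varepsilon$. By (3) and Proposition B.1, there are boundedly many gadgets, each with boundedly many elements. The surviving bases are independent. By the two facts, those other than pentagons are also bounded in number and size.

Start with the sorts of these bases and of all deleted blocks. Close this collection under following surviving arrows, and add every pentagon that it meets. Arrows decrease size and at most two leave any sort. So the resulting *core* has bounded size and boundedly many possible structures.

An isomorphism between two cores extends to the whole graphs. First extend it to the remaining pentagons. Then treat the other sorts in order of increasing size. Each has at most one outgoing arrow, and we extend fiber by fiber. Thus the class has boundedly many isomorphism types. ∎

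## C Proof for the Gadget Bound: Proposition B.1

### C.1 Reduction to equitable partitions

We use three models, each with a distinguished sort $Y$ of size $y$. In these models, signatures use only the views from $Y$.

**(R)** A uniform $d$-regular graph on $Y$, where $3\le d\le(y-1)/2$.

**(M)** A matrix $N$ with row set $X$, column set $Y$, row sums $a\ge2$ and column sums $b\ge\max\{a,3\}$, regarded as a bipartite multigraph. It has $x=by/a\ge y$ rows, and we call its $by$ edges *darts*. There are two versions.

- In the *set model*, $a\le y/2$ and $N$ is a uniform 0/1 matrix with these sums.
- In the *fork model*, the darts are sent to $X$ and $Y$ by independent uniform $a$-to-1 and $b$-to-1 maps.

**(T)** A thin diagram with independent uniform maps, where $Y$ is heavy.

A gadget of Round 2 gives the fork $(f',f)$. A gadget of Round 4 with wide arrow $f$ also gives a fork. If its base is a loop $\sigma$, the fork is $(f\sigma,f)$. If its base has arrows $g,g'$ and $f$ starts at the head of $g$, the fork is $(g',fg)$. Equitability passes to compositions, so the signature of the gadget determines that of its fork. Removing the simplicity conditioning of Step 1 costs a constant factor.

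Put $\eta=10^{-3}$. Call an equitable partition *closed* if some part has more than $(1-\eta)y$ elements of $Y$ and is the intersection of $Y$ with a union of components. This depends only on the parameters.

**Lemma C.1.** Let $y$ be sufficiently large. In each model, for all parameters $Q$ that are not closed, an equitable partition with parameters $Q$ exists with probability at most $e^{-cy}$.

This implies Proposition B.1 for large $y$, as follows. Fix an outcome and its signature.

Suppose some component has more than $\eta y$ elements of $Y$, and let $t$ be one of them. The view from $t$ is not closed, because the large part would meet this component and so contain the singleton $t$. Every outcome with the same signature has a partition with these parameters, and the lemma applies.

Otherwise, in every outcome with this signature, all components have at most $\eta y$ elements of $Y$. We can then divide the components into two groups, each containing at least a third of $Y$. This gives an equitable partition that is not closed, with at most $y$ possible lists of parameters. The lemma applies again.

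We prove Lemma C.1 in C.2–C.5, and treat small $y$ in C.6. Throughout, $\psi(k)=k!\,(e/k)^k$. This function increases, $\psi(1)=e$, and $\psi(k)/\sqrt k$ decreases.

### C.2 Thin diagrams

If $Q$ gives the sort $X$ parts of sizes $s_i$, put
$$\Lambda_X=\sum_is_i\log\frac{|X|}{s_i},\qquad M_X=\frac{|X|!}{\prod_i s_i!}.$$
Treating parts of size at most $\sqrt y$ and larger parts separately gives
$$0\le\Lambda_X-\log M_X\le\sum_i\log\psi(s_i)=O(\Lambda_X/\log y)+o(y).$$

Fix partitions with these sizes. A loop at $X$ agrees with $Q$ with probability $1/M_X$. For an arrow $X\to X'$, let $k$ be the number of elements of $X'$ whose two preimages must lie in different parts. The arrow agrees with $Q$ with probability $2^k/M_X$, and
$$\Lambda_X=2\Lambda_{X'}+2k\log2.$$
This identity also shows that every $\Lambda_X$ is $O(\Lambda_Y+y)$. Hence the logarithm of the expected number of partitions with parameters $Q$ is at most
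$$-\sum_X(w(X)-1)\Lambda_X+o(\Lambda_Y+y).$$
This is at most $-cy$, unless every heavy sort has a *giant* part containing more than a $1-\eta$ fraction of it.

In that remaining case we show that $Q$ is closed. A sort that is not heavy has either two outgoing arrows and nothing else, or one incoming arrow and nothing else. So along any path, consecutive elements of heavy sorts are at distance at most four. Part sizes change by a factor of at most two along an edge. An element of a heavy sort $X'$ within distance four of a giant part therefore lies in a part of size at least $(1-\eta)|X'|/256>\eta|X'|$. That part must be giant. Thus the giant parts are exactly the heavy elements of a union of components. ∎

### C.3 Sparse matrices and regular graphs

Suppose $b<y^{0.01}$, or $d<y^{0.01}$ in model (R). The set model is the fork model conditioned on simplicity. Model (R) is the fork model with $a=2$ and $b=d$, conditioned on encoding a simple graph. In this range both conditions have probability $e^{-O(b^2)}=e^{-o(y)}$ [23, 24]. So it suffices to treat forks.

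For nonnegative integers $\mathbf n=(n_1,n_2,\dots)$ with sum $n$, let $h(\mathbf n)$ be the entropy of the proportions $p_j=n_j/n$. Define the *loss*
$$\ell(\mathbf n)=n\,h(\mathbf n)-\log\frac{n!}{\prod_j n_j!}.$$

**Lemma C.2.** We have $\ell\ge h$, and $\ell\ge\frac54h$ if $n\ge3$. If at least two entries are positive, then $\ell\ge\log1.9$.

*Proof.* Assume $n\ge2$, and let $Z_1,\dots,Z_n$ be a uniform arrangement of the multiset. The last symbol is determined by the others. Given $Z_1,\dots,Z_{n-2}$, the entropy of $Z_{n-1}$ is
$$\mathbb P(Z_{n-1}\ne Z_n)\log2=\frac n{n-1}\Big(1-\sum_j p_j^2\Big)\log2\le\frac n{2(n-1)}\,h.$$
Here we used $h\ge2(1-\sum p_j^2)\log2$. It follows by induction from the bound $h_2(q)\ge4q(1-q)\log2$ for binary entropy. The chain rule now gives $\ell\ge\big(2-\frac n{2(n-1)}\big)h$.

Finally, $e^{-\ell}$ is the probability that a multinomial vector equals its mean. Looking at one positive coordinate $k$ bounds it by $\psi(n)/(\psi(k)\psi(n-k))\le\sqrt2/e<1/1.9$. ∎

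Fix a partition of the columns with the sizes $s_i$ prescribed by $Q$. The *type* of a row lists its numbers of darts in these parts. From $Q$ we read off:

- the number $t_j$ of rows of type $(a_{ij})_i$;
- the number $b_{ij}$ of darts of each column of part $i$ that lie in rows of type $j$.

First assign the darts to parts, and then to columns. The probability of obtaining these numbers is
$$\underbrace{\frac{x!}{\prod_j t_j!}\prod_j\Big(\frac{a!}{\prod_ia_{ij}!}\Big)^{t_j}\frac{\prod_i(bs_i)!}{(by)!}}_{P_*}\ \cdot\ \prod_i\underbrace{\Big(\frac{b!}{\prod_jb_{ij}!}\Big)^{s_i}\frac{\prod_j(s_ib_{ij})!}{(s_ib)!}}_{P_i\le1}.$$

Let $\xi$ and $\zeta$ be the row type and the column part of a uniform dart. Write $I$ for their mutual information and $\mathsf H$ for entropy. Put $h=\mathsf H(\xi\mid\zeta)$ and $h'=\mathsf H(\zeta\mid\xi)$, so that $\mathsf H(\zeta)=I+h'$. Let $L'$ be the average over rows of $\ell((a_{ij})_i)$. Then
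$$\log P_*\le-xD+\sum_i\log\psi(bs_i),$$
where
$$D=a\mathsf H(\zeta)-\big(\mathsf H(\xi)+ah'-L'\big)=(a-1)I-h+L'.$$
The bracket is the entropy of the sequence of parts met by the darts of a uniform row, listed in random order. Each term of that sequence has the law of $\zeta$, so $D\ge0$.

Call part $i$ *large* if $s_i>\sqrt y$. For a large part put $\ell_i=\ell((b_{ij})_j)$. Then $\log P_i\le-s_i\ell_i+O(b\log y)$, and all errors from large parts sum to $o(y)$. For a small part put $\ell_i=\frac54h((b_{ij})_j)$, and use $P_i\le1$ together with
$$s_i\ell_i+\log\psi(bs_i)\le3s_i\log b\le0.06\,s_i\log(y/s_i).$$
Let $L=\sum_is_i\ell_i/y$. There are at most $e^{y\mathsf H(\zeta)}$ column partitions, so the probability in Lemma C.1 is at most
$$\exp\Big(-y\Big[\frac baD+L-1.06\,\mathsf H(\zeta)\Big]+o(y)\Big).\tag{4}$$

Put $\Phi=I+L+L'$. Lemma C.2 gives $h\le\frac45L$ and $h'\le L'$, with $h'\le\frac45L'$ when $a\ge3$. In particular $\Phi\ge\mathsf H(\zeta)$. If $a\ge3$, then $b/a\ge1$ and
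$$D+L-\mathsf H(\zeta)=(a-2)I+(L-h)+(L'-h')\ge\Phi/5.$$
If $a=2$, then $b/a\ge1.1$ and
$$1.1D+L-\mathsf H(\zeta)=0.1I+(L-1.1h)+(1.1L'-h')\ge\Phi/10.$$
So the bracket in (4) is at least $0.04\,\Phi$.

It remains to see that $\Phi\ge c$. If no part exceeds $(1-\eta)y$, then $\mathsf H(\zeta)\ge\eta$. Otherwise consider the largest part. If it meets two row types, then $L\ge(1-\eta)\log1.9$. If it meets only one, that type accounts for at least $(1-\eta)x$ rows. Since $Q$ is not closed, this type also meets another part, and so $L'\ge(1-\eta)\log1.9$. ∎

### C.4 Dense matrices

Suppose $b\ge y^{0.01}$. Under the measure $\mathbb P_0$, let the rows be independent. Each is a uniform $a$-subset of $Y$ in the set model, and consists of $a$ independent uniform columns in the fork model. Model (M) is $\mathbb P_0$ conditioned on the event $\mathcal R$ that all column sums equal $b$.

The *tokens* of two columns are all their darts in the fork model. In the set model, they are the darts whose row meets only one of the two columns. Condition on everything except which of the two columns holds each token. Under $\mathbb P_0$ the tokens are then assigned by fair coins. In model (M) they are split uniformly into halves, independently for disjoint pairs of columns. In model (M) the same holds for pairs of rows.

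**Lemma C.3.** For all parameters of model (M), $\mathbb P_0(\mathcal R)\ge(C\sqrt b)^{-(y-1)}$.

*Proof.* By the fair coins, if two column sums differ by at least two, moving one unit from the larger to the smaller does not decrease the probability. So the constant vector is a most likely vector of column sums. Each sum has variance at most $b$. With probability at least $1/2$, the first $y-1$ sums therefore lie in an $\ell_1$-ball of radius $2(y-1)\sqrt b$. This ball has at most $(C\sqrt b)^{y-1}$ integer points. ∎

For $A\subseteq Y$, call a row *$A$-active* if it has at least $a|A|/(2y)$ darts in $A$ and, in the set model, at most $3|A|/4$.

**Lemma C.4.** Let $|A|=s\ge100$. Under $\mathbb P_0$, condition on the number $j_u$ of darts of each row $u$ in $A$. For any set of at least $\gamma x$ rows that are $A$-active, the vector of their column sums on $A$ takes each value with probability at most $(C/\sqrt{\gamma b})^{s-1}$.

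*Proof.* For $\theta\in[0,2\pi)^A$, consider the pseudometric $\Delta(v,v')=|\sin((\theta_v-\theta_{v'})/2)|$. Let $q$ be the average of $\Delta^2$ over $A^2$. We claim that the characteristic function of an active row satisfies $|\phi_u(\theta)|\le e^{-cj_uq}$. In the fork model this holds because $|\phi_u|=(1-2q)^{j_u/2}$.

In the set model put $k=\lceil j_u/12\rceil$, so that $2k\le s/4$. Generate the row as follows. Choose distinct uniform columns $v_1,\dots,v_k,v'_1,\dots,v'_k$, in this order. Take one column from each pair $(v_i,v_i')$ by a fair coin, and add $j_u-k$ uniform columns outside the pairs. Then
$$|\phi_u|\le\mathbb E\prod_i\big(1-\Delta(v_i,v_i')^2/2\big).$$
Let $r(v)$ be the least radius of a closed ball about $v$ that contains more than half of $A$. Any two such balls meet, so $q\le4\overline{r^2}$, where the bar denotes the average over $A$. Given all earlier choices, $\Delta(v_i,v_i')\ge r(v_i)$ with probability at least $1/4$. Maclaurin's inequality therefore gives
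$$|\phi_u|\le\mathbb E\prod_i\big(1-r(v_i)^2/8\big)\le\big(1-\overline{r^2}/8\big)^k,$$
which proves the claim.

Since $\sum_u j_u\ge\gamma bs/2$, convexity yields
$$\prod_u|\phi_u|\le e^{-c\gamma bsq}\le\frac1s\sum_{v'}\exp\Big(-c\gamma b\sum_v\Delta(v,v')^2\Big).$$
Fourier inversion finishes the proof, because for fixed $\theta_{v'}$ each integral factors over the other $s-1$ coordinates. ∎

**Lemma C.5.** Fix $K\ge1$ and $\gamma_0>0$. Let $A_0,\dots,A_K$ partition $Y$ into sets of size at least $\gamma_0y$. The *profile* of a row lists its numbers of darts in these sets. There is $\gamma=\gamma(K,\gamma_0)>0$ such that, under $\mathbb P_0$ and for large $y$:

(a) except with probability $e^{-\Omega(by)}$, at least $\gamma x$ rows are $A_0$-active;

(b) except with probability $b^{-Ky/7}$, the profiles can be divided into $K+1$ sets, each covering at least $\gamma x$ rows that are $A_0$-active.

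*Proof.* Suppose each row independently has a property with probability at most $q$, where $q$ is bounded away from 1. For small $\gamma'$, a union bound shows that all but $\gamma'x$ rows have it with probability at most $q^{x/2}$.

For large $a$, Hoeffding's inequality shows that a row is inactive with probability $e^{-\Omega(a)}$. Each profile has probability $O(a^{-K/2})$. So, once $a$ exceeds a constant $a_0$, the probability of being inactive or having one of $K$ specified profiles is at most $q=a^{-K/3}$. As $a^{x/y}\ge b$, we get $q^{x/2}\le b^{-Ky/6}$.

For $a\le a_0$, consider the $K+1$ profiles with at least $a-1$ darts in $A_0$. They are all active, and their probabilities are bounded below. So again $q$ is bounded away from 1, and now $q^{x/2}=e^{-\Omega(by)}$.

The estimates for inactivity prove (a). Now take a union bound over the at most $(a+1)^{K^2}$ choices of $K$ profiles. Except with probability $b^{-Ky/7}$, at least $\gamma'x$ active rows remain after removing any $K$ profiles. Put $\gamma=\gamma'/(2K+2)$. Either $K+1$ profiles each cover $\gamma x$ active rows, or the profiles covering fewer can be grouped greedily into $K+1$ suitable sets. This proves (b). ∎

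Let $A$ be a largest column part and $U=Y\setminus A$. Put $K=1000$ and $\delta_0=1/(8K)$. A small absolute constant $\delta_1\le\eta$ will be chosen in Case 3.

**Case 1: $|A|\le\delta_0y$.** Fix the column partition, in at most $y^y\le b^{100y}$ ways. Group its parts into $A_0$, of size at least $y/3$, and $A_1,\dots,A_K$, each of size at least $y/(4K)$. The parameters $Q$ prescribe the sum of each column over the rows of each profile. By Lemmas C.5(b) and C.4, these sums are attained with $\mathbb P_0$-probability at most
$$b^{-Ky/7}+(C/\sqrt b)^{(K+1)(y/3-1)}.$$
After multiplying by $b^{100y}$ and dividing by $\mathbb P_0(\mathcal R)$, this is less than $e^{-y}$.

**Case 2: $\delta_0y<|A|\le(1-\delta_1)y$.** Fix $A$, in at most $2^y$ ways, and expose the profiles for the partition $(A,U)$. Given the profiles, the darts in $A$ and in $U$ are independent. By Lemma C.5(a), we may assume that there are $\gamma x$ active rows for each of $A$ and $U$. Lemma C.4 then bounds the conditional probability of $\mathcal R$ by $(C/\sqrt b)^{y-2}$.

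Outside the exception in Lemma C.5(b), the rows split by profile into two sets, each with $\gamma x$ rows that are $A$-active. Equitability forces each set to have constant column sums on $A$. The total $\mathbb P_0$-probability is thus at most
$$e^{-\Omega(by)}+b^{-y/7}(C/\sqrt b)^{y-2}+(C/\sqrt b)^{y+|A|-3}.$$
After multiplying by $2^y$ and dividing by $\mathbb P_0(\mathcal R)$, this is less than $e^{-y}$.

**Case 3: $|U|<\delta_1y$.** Fix $A$ and work in model (M) itself. Let $j_u$ be the number of darts of row $u$ in $A$. Since $Q$ is not closed, one of two events occurs.

*(i) The numbers $j_u$ take at least two positive values.* Let $X_1$ be the set of rows with the least positive value. By equitability, all columns of $A$ have the same positive sum on $X_1$ and the same positive sum outside $X_1$. Call a pair of columns of $A$ *mixed* if it has tokens both in and outside $X_1$.

*(ii) They take a single positive value $j<a$.* At least $(1-\delta_1)x$ rows have this value. Their number determines $j$, so there are at most $x$ choices for $j$; fix one. Call a pair of rows *mixed* if $j_u+j_{u'}=2j$ and it has tokens in both $A$ and $U$.

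We speak of *lines* and *sides*. In (i), the lines are the columns of $A$, and the sides are $X_1$ and its complement. In (ii), the lines are the rows, and the sides are $A$ and $U$. In either event every mixed pair is *balanced*, meaning that its two lines have equal sums on the first side.

At least $1/30$ of all pairs are mixed. In the fork model this is immediate. In the set model, restrict in (ii) to the rows with $j_u=j$. Lines that agree on one side have a common neighbor. Since the density is at most $1/2$, they form at most a $0.51$ fraction of the lines. Among four independent uniform lines, with probability at least $0.49^2$ the first two differ on the first side and the last two differ on the second. Some two of the four then differ on both sides, because if two equivalence relations cover all pairs, one of them has a single class. There are six pairs, and the claim follows.

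Now take an independent uniform maximum matching of the $z$ lines. On the event in question, with probability at least $1/60$ it has at least $z/180$ mixed pairs. Resampling the tokens of the matched pairs changes neither the sides nor which pairs are mixed.

A mixed pair is balanced with probability at most $2/3$. Indeed, balance is the central value of a hypergeometric variable, and each adjacent value has at least a quarter of its probability. The pairs are independent, so the event has probability at most $60(2/3)^{z/180}$.

Here $z=|A|$ in (i) and $z=x$ in (ii). After summing over $j$, the total is at most $e^{-cy}$, with $c$ independent of $\delta_1$. There are at most $e^{h_2(\delta_1)y}$ choices of $A$. A sufficiently small $\delta_1$ completes this case. ∎

### C.5 Dense regular graphs

Suppose $d\ge y^{0.01}$. Put $\lambda=d/(y-1)$ and $\beta=(2\pi d(1-\lambda))^{-1/2}$. The enumeration of regular graphs, due to McKay and Wormald and completed in [25], states that
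$$\mathbb P\big(G(y,\lambda)\text{ is $d$-regular}\big)=(\sqrt2e^{1/4}+o(1))\,\mathbb P\big(\mathrm{Bin}(y-1,\lambda)=d\big)^y=\beta^ye^{o(y)}.$$
We work in $G(y,\lambda)$ and divide by this quantity, using the three cases of C.4.

In Case 1, every node of $A_0$ has a prescribed degree into each of $A_1,\dots,A_K$. This has probability at most $(C/\sqrt d)^{Ky/3}$, which is less than $e^{-2y}\beta^yy^{-y}$.

For the other cases, note that every value of $\mathrm{Bin}(k,\lambda)$ has probability at most $C\beta\sqrt{y/k}$. When $k\ge y/\sqrt d$, we may replace $C$ by $1+o(1)$. Exposing nodes one at a time shows that a set of $s$ nodes induces any prescribed degree sequence with probability at most $\beta^s(ey/s)^{s/2}e^{o(y)}$.

Apply this to both $A$ and $U$. In addition, every node of $A$ has a prescribed number $j$ of neighbors in $U$. Let $q=\mathbb P(\mathrm{Bin}(|U|,\lambda)=j)$. Summing over $A$ bounds the probability in Lemma C.1 by
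$$\exp\Big(\frac y2+\frac32\,y\,h_2(|U|/y)+o(y)\Big)\,q^{|A|}.$$
In Case 2, $q=O(d^{-1/2})$, which suffices. In Case 3, $j\ge1$ because $Q$ is not closed. Then $q\le1/1.9$, by Lemma C.2 if $j<|U|$ and by $\lambda\le1/2$ if $j=|U|$. As $\log1.9>1/2$, the bound is $e^{-cy}$ for small $\delta_1$. This completes the proof of Lemma C.1. ∎

### C.6 Gadgets of bounded size

**Bounded $y$ and many elements.** In this case the gadget gives a matrix with $b\to\infty$. Put $B=N^{\mathsf T}N$. The signature determines the set of entries of $B$, which has at most $y^2$ elements. So it suffices to find an entry whose largest point probability tends to zero. By passing to subsequences, we may assume that $y$ is fixed and that $a$ is either fixed or tends to infinity.

Suppose $a$ is fixed. Use $B_{12}$ in the set model and $B_{11}$ in the fork model. The contribution of a row to this entry is not an affine function of the row. Under $\mathbb P_0$, this entry and the first $y-1$ column sums thus form a sum of $x$ independent copies of a full-dimensional lattice vector in $\mathbb Z^y$. By the local limit theorem, its point probabilities are $O(x^{-y/2})$. Lemma C.3 makes the conditional point probabilities $O(x^{-1/2})$.

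Suppose $a\to\infty$, which happens only for forks. Resample the tokens of the first two rows. With probability tending to one, both $k=N_{11}+N_{21}$ and $2a-k$ are $\Omega(a)$. The hypergeometric variable $N_{11}$ then has point probabilities $O(a^{-1/2})$. Each value of $B_{11}$ arises from at most two of its values.

**Boundedly many elements.** Only finitely many shapes remain. It suffices to show that each has two different signatures.

*Regular blocks.* If $y\ge2d+2$, compare a connected circulant graph with a graph that has a component $K_{d+1}$. Otherwise $d=2k$ and $y=4k+1$ with $k\ge2$. The circulant graph with steps $\pm1,\dots,\pm k$ has $3\binom k2$ triangles at each node. Its complement is also $d$-regular and has $\binom k2$.

*Biregular blocks.* Put $g=\gcd(x,y)$ and $k=ag/y$, which is an integer with $1\le k\le g/2$. Join $u\in\mathbb Z_x$ to $v\in\mathbb Z_y$ when $(u-v)\bmod g\in\{0,\dots,k-1\}$. All columns then have the same view. Column $0$ has no common neighbor with column $v'=k$. It has $s\ge2$ common neighbors with column $v$, where $v=g$ if $g<y$, and $v=1$ otherwise.

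Choose a row containing $0$ and $v$, and a row containing $v'$ but not $v$. Exchange $v$ and $v'$ between them. The two numbers of common neighbors change from $(s,0)$ to $(s-1,1)$, and those of the other columns with column $0$ are unchanged. So column $0$ has a new view.

*Round 2.* The matrix may have an entry equal to $a$. Dealing the darts to the columns cyclically makes every entry at most $\lceil a/y\rceil<a$.

*Rounds 3 and 4.* Every base other than a pentagon has two signatures, by the first fact in Step 5. No arrow leaves a sort of size five, so the base of a Round 4 gadget is not a pentagon. In a thin diagram, every sort without incoming arrows is the tail of a base. If all its bases are pentagons, the diagram therefore consists of two 5-cycles on the same real sort. These may coincide or differ, and the signature tells which.

This proves Proposition B.1. ∎

## D Proof for the Limitation of DE: Theorem 3.4

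### Step 1: The class

Take $N$ cells, each a copy of $\mathbb F_2^2$ with four *ports*. Match the $4N$ ports uniformly at random. Retain each pair independently with probability $0.99$, and discard pairs within a single cell. For each retained pair $e$, add a cell $\mathbb F_2$. Each port $\alpha\in e$ joins its own cell to this new cell by a 2-to-1 map. Give every cell its own attribute. This defines a class with the stated sizes and degrees.

The six 2-to-1 maps $\mathbb F_2^2\to\mathbb F_2$ are exactly the maps $z\mapsto\chi_\alpha(z)+b_\alpha$ with $\chi_\alpha$ a nonzero linear form. So in a uniform member of the class, the forms $\chi_\alpha$ are independent and uniform. We draw forms for the unused ports as well. We will show that the conclusion holds with probability $1-o(1)$ over the pairs and the forms. By averaging, it then holds for some fixed choice of pairs.

A *bit* is a pair $(i,\chi)$, where $i\in[N]$ and $\chi$ is a nonzero form. A retained pair with ports $\alpha,\alpha'$ at cells $i,i'$ *links* the bits $(i,\chi_\alpha)$ and $(i',\chi_{\alpha'})$. Introduce one variable $\omega_{[i,\chi]}$ for each component of the link graph. For $r\in\mathbb F_2^N$, consider the system
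$$\sum_\chi\omega_{[i,\chi]}=r_i\qquad(i\in[N]).\tag{5}$$

### Step 2: Expansion

Fix $s$ of the $N$ cells. Explore the link components of their bits, exposing the partner of one port at each step. A *collision* is a step whose partner lies in a cell already seen.

During the first $t$ steps, each step is a collision with conditional probability at most $4(s+t)/N$. A collision adds at most three ports to the queue. Any other step adds $\mathrm{Bin}(3,1/3)$ ports with probability $0.99$, and none otherwise, so its mean is below one. By a Chernoff bound for the survival of the queue, the probability that the $k$th collision occurs at step $t$ is at most
$$\binom tk\Big(\frac{4(s+t)}N\Big)^kC^{s+k}e^{-ct}.$$
For $k\ge s$, summing over $t$ shows that at least $k$ collisions occur with probability at most $(Ck/N)^k$.

The $3s$ bits lie in at least $3s-(\text{number of collisions})$ components. Take $k=\lceil1.4s\rceil$. For a small constant $c_0$,
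$$\sum_{1\le s\le c_0N}(eN/s)^s(Cs/N)^{1.4s}=o(1).$$
Thus, with high probability, the bits of any $s\le c_0N$ cells lie in at least $1.6s$ components. At least $s/5$ of these components contain exactly one of the $3s$ bits. Hence **every sum of $s\le c_0N$ distinct equations of (5) involves at least $s/5$ variables.**

### Step 3: An unsolvable right-hand side

The case $s=k=1$ shows that the expected number of bits in components with a cycle is $O(1)$. With high probability there are $(1.98+o(1))N$ links, and hence $(1.02+o(1))N$ variables.

With high probability, $(1/27+o(1))N$ cells have four equal forms. Each such cell has two isolated bits, whose variables occur in no other equation. The other $(26/27+o(1))N$ equations therefore involve at most $(1.02-2/27+o(1))N$ variables. As $1.02-2/27<26/27$, their left-hand sides are linearly dependent. Fix an $r$ for which (5) has no solution.

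### Step 4: The companion

Choose shifts $\tau(i,\chi)$ with $\sum_\chi\tau(i,\chi)=r_i$. Obtain $G'$ from $G$ by adding $\tau(i,\chi_\alpha)$ to $b_\alpha$ for every port $\alpha$ of every cell $i$.

Suppose there is an isomorphism $G\to G'$. Say it sends $0$ in cell $i$ to $g_i$, and translates cell $e$ by $t_e$. Then
$$\chi_\alpha(g_i)+\tau(i,\chi_\alpha)=t_e\qquad(\alpha\in e\text{ a port of }i).\tag{6}$$
So $\omega_{[i,\chi]}=\chi(g_i)+\tau(i,\chi)$ is well defined and solves (5), a contradiction. Hence $G'\not\cong G$.

Put $k_0=\lfloor c_0N/20\rfloor$. For a set $W$ of at most $k_0$ variables, let $\mathcal E_W$ consist of the sums of at most $c_0N/2$ equations that involve only variables of $W$. By Step 2, each such sum uses at most $5k_0$ equations. So $\mathcal E_W$ is closed under addition. By Step 2 again, it does not contain $0=1$. Call its solutions *consistent* assignments to $W$. By linear algebra, if $W\subseteq W'$ and $|W'|\le k_0$, then the consistent assignments to $W$ are exactly the restrictions of those to $W'$.

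Each cell has at most three variables: those of its bits, or that of its link. A consistent assignment to them determines a translation of the cell. For a cell $e$, the translation $t_e$ is the value of its variable. For a cell $i$, equation $i$ holds, so there is a unique $g_i$ with $\chi(g_i)=\omega_{[i,\chi]}+\tau(i,\chi)$ for all $\chi$. Translations that come from one consistent assignment satisfy (6), and so preserve adjacency.

Now play the bijective pebble game [26] with $\lfloor k_0/3\rfloor$ pebbles. Duplicator maintains a consistent assignment to the variables of the pebbled cells. She maps each cell by the translation from a consistent extension to that cell, and adopts that extension if a pebble is placed there. This strategy wins. By [5, 26], the $(\lfloor k_0/3\rfloor-1)$-WL test does not distinguish $G$ from $G'$. ∎
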